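# Anytime many-armed bandits: the exact price of an unknown tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies anytime strategies for bandits with infinitely many Bernoulli arms. The only assumption is that a new arm is $y$-optimal with probability at least $Cy$; the constant $C$, the best mean and the horizon $N$ are unknown. Teytaud, Gelly and Sebag obtained a failure rate $\tilde O(N^{-1/4}/C)$ in this setting. An algorithm termed REINVEST is shown to reach $7N^{-1/3}/\sqrt C$ for all $N$ and all $C\le1$. The main result determines the leading constant in the trade-off between favourable and unfavourable values of $C$, through matching upper and lower bounds. It extends to every tail $Cy^\beta$. A second algorithm, termed CASCADE, keeps this constant, and has failure rate $O(N^{-1/2})$ on easy problems and $O(N^{-1/2}\log^2N)$ on regular ones.

## 1 Introduction

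In the denumerable-armed bandit, the reward probabilities $p_1,p_2,\dots$ are drawn independently from an unknown distribution $\nu$ on $[0,1]$. At step $t$ the player selects an arm $a_t$ and receives a Bernoulli reward $r_t$ with mean $p_{a_t}$. Let $p^*$ be the maximum of the support of $\nu$, and let $\Delta_j=p^*-p_j$ be the gap of arm $j$. The regret is
$$R_N(\nu)=Np^*-\mathbb E\sum_{t\le N}r_t=\mathbb E\sum_{t\le N}\Delta_{a_t},$$
and $R_N/N$ is called the failure rate. A strategy is *anytime* if it does not depend on $N$.

Teytaud *et al.* (2007) gave an anytime strategy with failure rate $O(N^{-1/2})$ for the *easy* setting, where $\nu$ is uniform on $[0,1]$. Their main theorem (Theorem 2) concerns the *difficult* setting, where one only assumes
$$P(\Delta_1\le y)\ge\min(1,Cy)\qquad\text{for all }y\in(0,1].\tag{1}$$
It provides an anytime strategy, using neither $C$ nor $p^*$, with failure rate $\tilde O(N^{-1/4}/C)$ uniformly in $\nu$.

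Our first contribution is the sharp form of that theorem. We reach the rate $7N^{-1/3}/\sqrt C$ and then identify the optimal constant. For an anytime strategy, let
$$Q(C)=\limsup_{N\to\infty}N^{-2/3}\sup\{R_N(\nu):\nu\text{ satisfies (1)}\}.$$
We prove that every anytime strategy satisfies, for all $C_0,C>0$,
$$Q(C_0)\cdot C\,Q(C)^2\ \ge\ \frac{\kappa^2}4,\qquad \kappa=\max_{z>0}\ z\int_0^1e^{-z^2s^{2/3}}ds\approx0.569,\tag{2}$$
and that **$\kappa^2/4$ cannot be replaced by a larger number**. In particular the exponent $1/3$ is optimal, and at that exponent so is the factor $1/\sqrt C$.

Our second contribution is a single anytime algorithm that keeps this constant and also has the faster rates associated with the easy setting and with distributions such as the uniform one on $[0,\epsilon]$.

Section 2 fixes the notation and reviews earlier work. Section 3 presents REINVEST and proves the matching bounds. Section 4 presents CASCADE, and Section 5 concludes.

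## 2 State of the art

### 2.1 Notation

For $\beta,C>0$ and $v\in(0,\frac14]$, let $\mathcal D(\beta,C,v)$ be the set of distributions such that
$$p^*(1-p^*)\le v\qquad\text{and}\qquad P(\Delta_1\le y)\ge\min(1,Cy^\beta)\ \text{ for all }y\in(0,1].$$
Assumption (1) thus defines $\mathcal D(1,C,\frac14)$. We write $R_N(\beta,C,v)$ for the supremum of the regret of a given strategy over this set.

All rewards are drawn in advance. We write $S_j(n)$ for the sum of the first $n$ rewards of arm $j$, and $n_j$ for the number of times it was played before the current step.

### 2.2 Denumerable-armed bandits

Berry *et al.* (1997) showed that the regret has order $\sqrt N$ in the easy setting. Bonald & Proutière (2013) and Chan & Hu (2018) obtained sharp constants when $p^*=1$ and the tail and horizon are known.

For unknown $p^*$, the anytime algorithm UCB-AIR of Wang *et al.* (2008) has regret $O(\sqrt N\log^2N)$ on *regular* distributions. These satisfy both (1) and a reverse inequality $P(\Delta_1\le y)\le C'y$. By (2), no such bound holds uniformly under (1) alone. Chaudhuri & Kalyanakrishnan (2018) and Abraham *et al.* (2026) give anytime bounds against a quantile of $\nu$.

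### 2.3 The price of adaptation

Trade-offs between the regrets on different classes of problems were established by Lattimore (2015), Locatelli & Carpentier (2018) and Hadiji (2019).

The closest work is that of Zhu & Nowak (2020). When an unknown fraction $\rho$ of the arms is optimal or nearly so, their algorithm has regret $O(\log^{5/2}N\cdot\max\{N^\gamma,N^{1-\gamma}/\rho\})$ for a chosen $\gamma\ge\frac12$. They prove that these exponents are Pareto optimal. The exponents in our bounds can be anticipated from theirs by setting $\rho=Cy^\beta$, adding $Ny$ and optimizing over $y$. This leaves a polylogarithmic gap and does not give the constant.

Ji *et al.* (2026) remove the logarithms when $\rho$ is known. They leave open the characterization up to constant factors when it is unknown.

### 2.4 Ideas used below

Bayati *et al.* (2020) analysed greedy play on many arms through ruin probabilities; see also Jedor *et al.* (2021). The running minimum of an index is the prevailing charge of Weber (1992). A data-driven rule for opening arms appears in Chan & Hu (2018), for known $p^*$. Lemma 1 is classical sequential analysis (Siegmund, 1985).

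The exact constant comes from two further ingredients: the reinvestment rule of Section 3.1 and the reflected distribution of Section 3.4.

## 3 Anytime strategies for the difficult setting

### 3.1 The REINVEST algorithm

The algorithm takes a positive nondecreasing *budget* $B(t)$ and a *head start* $h\ge1$. The *level* of arm $j$ after $n$ plays is
$$m_j(n)=\min_{1\le i\le n}\frac{S_j(i)+h}{i}.$$
To *open* an arm is to play it for the first time. Arms are opened in order, and $K_t$ is the number opened before step $t$.

> At step 1, open an arm. At each step $t\ge2$:
>
> 1. Let the *leader* $j$ be the opened arm with the largest level $m_j(n_j)$, with ties going to the smallest index.
> 2. Compute its *margin* $D_t=S_j(n_j)/n_j-2\sqrt{\log t/n_j}-m_j(n_j)$.
> 3. If $(h+1)K_t<\max\{B(t),\,tD_t\}$, open a new arm. Otherwise play the leader.

*Table 1: REINVEST$(B,h)$.*

Each opened arm will be charged $h+1$. A positive margin indicates that the leader earns more than its level, and the algorithm spends this profit on further arms. The proof shows that one lucky discovery is then enough to start a much wider search.

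### 3.2 Three lemmas

Consider one arm with mean $p$ and partial sums $S(n)$. For $\theta\in(0,1)$ let
$$\tau(\theta)=\inf\{n\ge1:S(n)+h<n\theta\}.$$
If $\theta<p<1$, the function $\psi(s)=\log\mathbb E e^{-s(S(1)-\theta)}$ is strictly convex, has $\psi(0)=0>\psi'(0)$, and tends to infinity. It therefore has a unique positive root $g=g(p,\theta)$.

Define the *reflection* of $p$ in $\theta$ by $p'=pe^{-g(1-\theta)}$. Then $1-p'=(1-p)e^{g\theta}$ and $\theta-p'=\psi'(g)>0$. The likelihood ratio of $p$ against $p'$ after $n$ rewards is
$$e^{g(S(n)-n\theta)}.\tag{3}$$

**Lemma 1: one arm.**

*(i) If $p<\theta$, then $\mathbb E\tau\le(h+1)/(\theta-p)$.*

*(ii) If $\theta<p<1$, then $1-e^{-gh}\le P(\tau=\infty)\le g(h+1)$ and $\mathbb E[\tau;\tau<\infty]\le(h+1)/(\theta-p')$.*

*(iii) If $\theta<p<1$ and $d=p-\theta$, then $g\ge2d/(p(1-p)+d)$. As $d\to0$, we have $g\sim2d/(\theta(1-\theta))$ and $\theta-p'\sim d$, uniformly for $\theta$ in compact subsets of $(0,1)$.*

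**Proof.** (i) Up to and including time $\tau$ we have $n\theta-S(n)\le h+1$. Apply Wald's identity at $\min(\tau,n)$ and let $n\to\infty$.

(ii) Under $p'$ the time $\tau$ is finite, and at that time (3) lies in $[e^{-g(h+1)},e^{-gh}]$. Change measure from $p$ to $p'$, and use (i) for the last bound.

(iii) Let $V=p(1-p)$. Bernstein's bound gives $\psi(s)\le-sd+Vs^2/(2(1-s/3))$ for $0<s<3$. The right side vanishes at $s=2d/(V+2d/3)$, so $g$ is at least this value. The equivalents follow from
$$\psi(s)=-sd+\tfrac12s^2\theta(1-\theta)+O(s^2d+s^3),\qquad\psi'(s)=-d+s\theta(1-\theta)+O(sd+s^2).\qquad\square$$

Let $\theta_j=\inf_nm_j(n)$, which lies in $[0,p_j]$ almost surely. Note that $\theta_j\ge\theta$ if and only if $\tau_j(\theta)=\infty$. Define
$$Y(k)=p^*-\max_{j\le k}\theta_j,\qquad Y[b]=Y\Big(\Big\lceil\frac b{h+1}\Big\rceil\Big),\qquad\lambda=\frac h{h+1},$$
$$H(y)=\mathbb E(y-\Delta_1)^+=\int_0^yP(\Delta_1\le u)\,du.$$

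**Lemma 2: what a budget buys.** *For all $b,y>0$,*
$$P(Y[b]>y)\le\exp\Big(-\frac{2\lambda bH(y)}{p^*(1-p^*)+(2h+1)y}\Big).\tag{4}$$
*On $\mathcal D(\beta,C,v)$, for a constant $A$ depending only on $\beta$ and $h$,*
$$\|Y[b]\|_2\le A\big((bC)^{-1/(\beta+1)}+b^{-1}\big).\tag{5}$$

**Proof.** The probability is zero if $y\ge p^*$. Otherwise put $\theta=p^*-y$ and $v^*=p^*(1-p^*)$. An arm with $d=y-\Delta_j>0$ has $p_j(1-p_j)+d\le v^*+y$. Lemma 1 and the inequality $1-e^{-u}\ge u/(1+u)$ give
$$P(\theta_j\ge\theta\mid p_j)\ge\frac{2hd}{v^*+(2h+1)y}.$$
This also holds when $p_j=1$. Averaging over $p_j$ and using the independence of the arms yields (4).

For $y\le1$, the denominator in (4) is at most $2h+2$, and $H(y)\ge\min(y,Cy^{\beta+1})/(\beta+1)$. Integrating (4) against $2y\,dy$ yields (5). $\square$

Call a step $t\ge2$ *misleading* if $|S_j(n)/n-p_j|>2\sqrt{\log t/n}$ for some $j,n\le t$. By Hoeffding's inequality this has probability at most $2t^{-6}$. The total number $M$ of misleading steps therefore has $\mathbb EM\le1$.

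Let $\mathcal L$ be the set of steps $t\le N$ at which the leader is played. By the rule in Table 1,
$$Y(K_t)\le Y[B(t)]\qquad\text{for }t\in\mathcal L.\tag{6}$$

**Lemma 3: a pathwise bound.** *For every $b\ge B(N)$,*
$$Np^*-\sum_{t\le N}r_t\le\sum_{t\in\mathcal L}Y(K_t)+b+NY[b]+(h+1)(1+M).$$

**Proof.** The level of the leader at step $t$ is at least $p^*-Y(K_t)$, a quantity that is nondecreasing in $t$. Suppose arm $j$ is played $\ell\ge1$ times as leader. Just before the last of these steps it has $n_j=\ell$, so
$$S_j(\ell)+h\ge\sum_{t\in\mathcal L:\,a_t=j}\big(p^*-Y(K_t)\big).$$
The arm is played $\ell+1$ times in all. An arm played only once loses at most 1. Summing over the arms gives
$$Np^*-\sum_{t\le N}r_t\le\sum_{t\in\mathcal L}Y(K_t)+(h+1)K_{N+1}.$$

Let $t\le N$ be the last opening step that is not misleading. Then $K_{N+1}\le K_t+1+M$. If $(h+1)K_t\ge b$, this opening was caused by the margin. Since the step is not misleading, $D_t\le Y(K_t)\le Y[b]$, and hence $(h+1)K_t\le NY[b]$. In either case $(h+1)K_t\le b+NY[b]$. $\square$

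### 3.3 Upper bounds

**Theorem 1: finite-time bounds.** *Assume (1) with $C\le1$. For every $N$, REINVEST$(t^{2/3},1)$ satisfies*
$$R_N/N\le7N^{-1/3}/\sqrt C.$$
*If moreover $p^*=1$, then REINVEST$(\sqrt t,1)$ satisfies $R_N\le(1+18/C)\sqrt N+4$.*

**Proof.** For $y\le1$, (4) gives $P(Y[b]>y)\le e^{-bCy^2/6.5}$, so $\mathbb EY[b]\le2.26/\sqrt{bC}$. Lemma 3 with $b=B(N)$, together with (6), gives
$$R_N\le(1+5.65/\sqrt C)N^{2/3}+4.$$
This proves the first claim for $N>343$, and the claim is trivial otherwise.

If $p^*=1$, then (4) gives $P(Y[b]>y)\le e^{-bCy/6}$. Hence $\mathbb EY[b]\le6/(bC)$, and the second claim follows in the same way. $\square$

From now on, fix $a>0$, $\gamma\in(\frac12,1)$, $\beta>0$ and $v\in(0,\frac14]$, and let $B(t)=at^\gamma$. Define
$$x=x(N,C)=\Big(\frac{(\beta+1)v}{2CB(N)}\Big)^{\frac1{\beta+1}},\qquad\kappa(\beta,\gamma)=\max_{z>0}\ z\int_0^1\exp(-z^{\beta+1}s^\gamma)\,ds.$$
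The maximum exists because $\beta+1>\gamma$.

**Theorem 2: the sharp upper bound.** *REINVEST$(B,h)$, which uses none of $N,\beta,C,v$, satisfies the following.*

*(a) $R_N(\beta,C,v)\le B(N)+O(Nx+N/B(N)+1)$, with a constant independent of $N$, $C$ and $a$.*

*(b) Along any sequence of pairs $(N,C)$ such that $x\to0$ and $Nx/B(N)\to\infty$,*
$$\limsup\frac{R_N(\beta,C,v)}{Nx}\le(1+1/h)^{\frac1{\beta+1}}\,\kappa(\beta,\gamma).$$

**Proof.** Part (a) follows from Lemma 3 with $b=B(N)$, together with (5) and (6).

For (b), choose any $\nu\in\mathcal D(\beta,C,v)$ for each term of the sequence. We may pass to subsequences, so assume that $p^*$ converges. Write
$$B=B(N),\qquad\omega=Nx/B,\qquad L=\min\{\omega^{1/5},x^{-1/2},\log N\},\qquad k=\lceil LB/(h+1)\rceil.$$
Then $L\to\infty$ and $Lx\to0$. Eventually $x\ge aN^{\gamma-1}$, so $Bx$ and $Nx^2$ grow at least like a positive power of $N$. In particular $Cx^\beta=O(1/(Bx))\to0$. Hence, for $z$ in any bounded set, eventually
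$$2B\,H(zx)\ge vz^{\beta+1}.\tag{7}$$

**Step 1: reduction to late steps with few arms.** By (5), $\mathbb EY[LB]=o(x)$, and $\|Y[sB]\|_2=O(x/s)$ for $s\le1$. Since $LB=o(Nx)$, Lemma 3 with $b=LB$ gives
$$R_N\le\mathbb E\sum_{t\in\mathcal L}Y(K_t)+o(Nx).$$
Fix $\varepsilon\in(0,1)$. By (6), the steps $t\le\varepsilon N$ contribute $O(\varepsilon^{1-\gamma}Nx)$, with a constant independent of $\varepsilon$. Later constants may depend on $\varepsilon$. The steps with $K_t\ge k$ contribute at most $N\,\mathbb EY[LB]=o(Nx)$. It remains to treat
$$\mathcal L'=\{t\in\mathcal L:t>\varepsilon N,\ K_t<k\}.$$
On this set $Y(K_t)\le\bar Y:=Y[\varepsilon B]$, and $\|\bar Y\|_2=O(x)$.

If $p^*$ tends to 0 or 1, then (4) and (7) show that $\bar Y/x\to0$ in probability. Being bounded in $L^2$, it tends to 0 in mean, and $\mathcal L'$ contributes $o(Nx)$. We may therefore assume that the limit of $p^*$ lies in $(0,1)$, so that the equivalents of Lemma 1(iii) apply near $p^*$.

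**Step 2: common arms provide a floor.** Let $\rho=L/(Bx)$, which tends to 0. Choose $q'\le p^*$ with $P(p_1>q')\le\rho\le P(p_1\ge q')$, and set
$$q=\max(q',\,p^*-Lx),\qquad x_0=p^*-q.$$
Call arm $j$ *rare* if $p_j>q$, and *common* otherwise. The expected number of rare arms among the first $k$ is at most $k\rho=O(L^2/x)$. We claim that
$$\mathbb E(\bar Y-x_0)^+=O(x/L).\tag{8}$$
If $x_0=Lx$, the left side is at most $\mathbb E\bar Y^2/(Lx)$. Otherwise $H(x_0+u)\ge\rho u$. Then (4) gives $P(\bar Y>x_0+u)\le\exp(-\lambda\varepsilon Lu/((h+1)x))$, and we integrate over $u$.

**Step 3: a discovery above the floor triggers reinvestment.** Let $\delta=x/L$, and let $T$ be the number of steps $t\in\mathcal L'$ with $Y(K_t)<x_0-\delta$. We show that $\mathbb ET=o(N)$.

At such a step the leader $j\le k$ has level above $q+\delta$, so $n_j<\tau_j(q+\delta)$. Put $n_0=\lceil N/\log^4N\rceil$ and distinguish three cases.

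*The leader is common.* By Lemma 1(i), the expected number of these steps is at most
$$k(h+1)/\delta=O(L^2N/\omega)=o(N).$$

*The leader is rare and $n_j<n_0$.* Since $p_j-Lx\le q$, arm $j$ accounts for at most $\min\{\tau_j(p_j-Lx),n_0\}$ steps. By Lemma 1(ii) and (iii), this has conditional mean $O(1/(Lx)+n_0Lx)$ given $p_j$. The expected total is therefore
$$O(L/x^2+L^3n_0)=o(N).$$

*The leader is rare and $n_j\ge n_0$.* We show that, with probability tending to 1, there is no such step. Let $d=x/L^3$, and note that $n_0d^2$ grows at least like a positive power of $N$. Consider two events.

- Every rare arm $j\le k$ has $\theta_j<p_j-d$. By Lemma 1(ii) and (iii), this fails with probability $O(k\rho d)=O(1/L)$.
- For all $j\le k$ and all $n\ge n_0$, $S_j(n)/n\ge p_j-d/4$. By Hoeffding's inequality, this fails with probability at most $k\sum_{n\ge n_0}e^{-nd^2/8}=o(1)$.

When both events hold, the level of each rare arm falls below $p_j-d$, and it does so within fewer than $n_0$ plays. A rare leader with $n_j\ge n_0$ then has
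$$D_t\ge\tfrac34d-2\sqrt{\log N/n_0}\ge d/2.$$
For $t\in\mathcal L'$ this gives, eventually,
$$tD_t\ge\frac{\varepsilon\omega B}{2L^3}\ge LB>(h+1)K_t.$$
The algorithm would then open an arm, contradicting $t\in\mathcal L$.

Thus $\mathbb ET=o(N)$. As $T\le N$, these steps contribute at most $\|T\|_2\|\bar Y\|_2=o(Nx)$.

**Step 4: the cost of waiting for a discovery.** At the remaining steps of $\mathcal L'$ we have $Y(K_t)\ge x_0-\delta$. By (6),
$$Y(K_t)\le x_0\mathbf 1\{Y[B(t)]\ge x_0-\delta\}+(\bar Y-x_0)^+.$$
By (8), the second term contributes $o(Nx)$.

Assume that $x_0/x\to z\in[0,\infty]$. If $z=0$, the first term contributes $o(Nx)$. If $z=\infty$, it contributes at most $4N\,\mathbb E\bar Y^2/x_0=o(Nx)$. Otherwise apply (4) and (7) at $y=x_0-2\delta$. Uniformly in $t$,
$$P(Y[B(t)]\ge x_0-\delta)\le\exp\big(-(\lambda-o(1))z^{\beta+1}(t/N)^\gamma\big).$$
The first term then contributes at most
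$$Nx\Big(z\int_0^1e^{-\lambda z^{\beta+1}s^\gamma}ds+o(1)\Big)\le Nx\big(\lambda^{-1/(\beta+1)}\kappa(\beta,\gamma)+o(1)\big).$$
Letting $\varepsilon\to0$ completes the proof. $\square$

### 3.4 The matching lower bound

**Theorem 3: no anytime strategy does better.** *Suppose that an anytime strategy, possibly randomized, satisfies $R_t(\beta_0,C_0,v)\le(1+o(1))B(t)$ as $t\to\infty$, for some fixed $\beta_0,C_0>0$. Along any sequence of pairs $(N,C)$ such that $x\to0$ and $B(N)x\to\infty$,*
$$\liminf\frac{R_N(\beta,C,v)}{Nx}\ge\kappa(\beta,\gamma).$$

The sequences of Theorem 2(b) satisfy these conditions, and so does every sequence with $C$ fixed and $N\to\infty$.

**Proof.** Each good arm is hidden among copies of its reflection. The proportions are chosen so that one likelihood bound holds for all the good arms at once.

**Step 1: two distributions.** Fix $z>0$ and $\varepsilon\in(0,1)$. Let $p^*\le\frac12$ solve $p^*(1-p^*)=v$, and put $x_0=zx$ and $\theta=p^*-x_0$. Let $\pi$ be the image of the measure $C\beta u^{\beta-1}du$ on $[0,x_0]$ under the map $u\mapsto p^*-(1-\varepsilon)u$. Its support is $[\theta+\varepsilon x_0,\,p^*]$.

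Write $g(p)=g(p,\theta)$. By Lemma 1(iii),
$$c:=\frac1{1-\varepsilon}\int g\,d\pi\ \sim\ \frac{2Cx_0^{\beta+1}}{v(\beta+1)}\cdot\frac{1+\varepsilon\beta}{1-\varepsilon}=\frac{1+\varepsilon\beta}{1-\varepsilon}\cdot\frac{z^{\beta+1}}{B(N)}.\tag{9}$$
Moreover $w(p):=c/g(p)=O(1/(B(N)x))$ tends to 0 uniformly on the support of $\pi$.

Give the arms independent *types*. An arm is *blank* with probability $\varepsilon$. Otherwise it has a type $p$, distributed according to the measure $g(p)\pi(dp)/c$, whose mass is $1-\varepsilon$. Blank arms have mean $\theta$. For the other arms:

- under $\nu_0$, an arm of type $p$ has mean $p'$, the reflection of $p$ in $\theta$;
- under $\nu_1$, it is *promoted* to mean $p$ with probability $w(p)$, and has mean $p'$ otherwise.

Eventually $\nu_0$ is supported in $[\theta-2x_0,\theta]$ and has an atom $\varepsilon$ at $\theta$. Hence $\nu_0\in\mathcal D(\beta_0,C_0,v)$ as soon as $C_0(2x_0)^{\beta_0}\le\varepsilon$.

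The restriction of $\nu_1$ to $(\theta,1]$ is $\pi$. Under $\nu_1$, the probability that $\Delta_1\le y$ is therefore at least $Cy^\beta$ for $y\le x_0$. It is at least $\varepsilon$ for $y\ge x_0$, and equals 1 for $y\ge3x_0$. Since $C(3x_0)^\beta=O(1/(B(N)x))\to0$, eventually $\nu_1\in\mathcal D(\beta,C,v)$.

**Step 2: discoveries must be paid for in regret.** Let $P_0,P_1$ be the laws under $\nu_0,\nu_1$, and fix a step $t$. Put $Z_i=S_i(n_i)-n_i\theta$ for arms that are not blank, and $Z_i=0$ for blank arms.

Condition on the types and on the random seed of the strategy, which have the same law under $P_0$ and $P_1$. By (3) and the convexity of the exponential, an arm $i$ of type $p$ has likelihood ratio
$$\ell_i=1-w(p)+w(p)e^{g(p)Z_i}\ge e^{cZ_i}.$$
For blank arms $\ell_i=1=e^{cZ_i}$.

On the event that $a_t$ is not promoted, its factor $\ell_{a_t}$ is replaced by $1-w(p)$, or by 1 if it is blank. By Jensen's inequality,
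$$P_1(a_t\text{ is not promoted})\ge(1-\sup w)\,\mathbb E_0\prod_{i\ne a_t}\ell_i\ge(1-\sup w)\exp\Big(c\,\mathbb E_0\sum_iZ_i-c\,\mathbb E_0Z_{a_t}\Big).$$
Under $\nu_0$ the best mean is $\theta$ and blank arms have no gap. Hence
$$\mathbb E_0\sum_iZ_i=-R_{t-1}(\nu_0)\ge-R_t(\nu_0).$$
Also $Z_i\le|S_i(n_i)-n_ip_i|$ under $P_0$. Orthogonality of martingale increments gives $\mathbb E_0\sum_i(S_i(n_i)-n_ip_i)^2\le t/4$, so $\mathbb E_0Z_{a_t}\le\sqrt t/2$. Therefore
$$P_1(a_t\text{ is not promoted})\ge(1-\sup w)\exp\big(-c\,(R_t(\nu_0)+\sqrt t/2)\big).\tag{10}$$

**Step 3: summing over time.** Since $\gamma>\frac12$, the hypothesis gives
$$R_t(\nu_0)+\sqrt t/2\le(1+o(1))B(N)(t/N)^\gamma$$
uniformly for $\varepsilon N\le t\le N$. Under $\nu_1$, an arm that is not promoted has gap at least $x_0$. By (9) and (10),
$$\liminf\frac{R_N(\nu_1)}{Nx}\ge z\int_\varepsilon^1\exp\Big(-\frac{1+\varepsilon\beta}{1-\varepsilon}z^{\beta+1}s^\gamma\Big)ds.$$
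Let $\varepsilon\to0$ and maximize over $z$. $\square$

### 3.5 Consequences

By Theorem 2(a), REINVEST satisfies the hypothesis of Theorem 3 for every $\beta_0>0$ with $(\beta_0+1)/(\beta_0+2)<\gamma$. Theorem 2(b) applies to each fixed $C$ when $(\beta+1)/(\beta+2)>\gamma$. On all these classes simultaneously, $\kappa(\beta,\gamma)$ is thus the optimal constant among strategies satisfying that hypothesis, and it is approached as $h$ grows.

Assumption (1) at its minimax rate is the boundary case $\beta=1$, $\gamma=\frac23$.

**Corollary: the difficult setting.** *Every anytime strategy satisfies (2). Conversely, for every $a>0$, REINVEST$(at^{2/3},h)$ satisfies*
$$\limsup_{C_0\to\infty}Q(C_0)\le a,\qquad\limsup_{C\to0}C\,Q(C)^2\le\Big(1+\frac1h\Big)\frac{\kappa^2}{4a}.$$
*The constant in (2) is therefore the best possible.*

**Proof.** Here $v=\frac14$ and $Nx=N^{2/3}/(2\sqrt{aC})$. For every $a>Q(C_0)$, Theorem 3 gives $Q(C)\ge\kappa/(2\sqrt{aC})$. Taking $C=C_0$ shows that $Q$ is positive, and (2) follows.

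The first upper bound follows from Theorem 2(a). If the second failed, there would be a sequence $C_i\to0$ and arbitrarily large horizons $N_i$ violating it by a fixed amount. Choose the $N_i$ so that $x\to0$. Since $N_ix/B(N_i)=1/(2a^{3/2}\sqrt{C_i})\to\infty$, this contradicts Theorem 2(b). $\square$

The same proofs give the price of not knowing $N$. If $N$ is known, use the constant budget $aN^{2/3}$ in Theorem 2 and the inequality $R_t\le R_N$ in Theorem 3. In both integrals $s^\gamma$ becomes 1, so $\kappa$ becomes $\max_zze^{-z^2}\approx0.429$. For the same guarantee at large $C$, an anytime strategy thus pays about 33% more regret as $C\to0$.

## 4 One algorithm for easy and difficult problems

REINVEST spends its budget even when the distribution does not require it. CASCADE avoids this by first trying two cheaper algorithms. It has three components, each with its own infinite set of arms and its own clock.

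- $\mathcal A_1$ is REINVEST$(\sqrt t,1)$. Let $F$ be the number of zero rewards it has received.
- $\mathcal A_2$ is a simplified UCB-AIR (Wang *et al.*, 2008). At its step $s$ it plays an arm $j\le\lceil\sqrt s\rceil$ maximizing $S_j(n_j)/n_j+2\sqrt{\log s/n_j}$, with priority to unplayed arms. Let $W=\sum_j\sqrt{n_j}$, summed over its arms.
- $\mathcal A_3$ is REINVEST$(at^{2/3},h)$.

> At step $t$, advance one component by one step:
>
> 1. $\mathcal A_1$, if $F\le\sqrt t\log^2t$;
> 2. otherwise $\mathcal A_2$, if $W\le\sqrt t\log^3t$;
> 3. otherwise $\mathcal A_3$.

*Table 2: CASCADE.*

**Theorem 4: all settings at once.** *Assume (1), and let $N\ge2$. CASCADE satisfies the following.*

*(a) Its regret exceeds that of $\mathcal A_3$ run alone by at most $O(\sqrt N\log^{7/2}N+\sqrt N/C)$, with an absolute constant. In particular it satisfies both upper bounds of the Corollary.*

*(b) If $\nu$ is regular, then $R_N=O(\sqrt N\log^2N)$, with a constant depending on $C$ and $C'$.*

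*(c) If $p^*=1$, then $R_N=O(\sqrt N)$, with a constant depending on $C$.*

**Proof.** The run of each component can be generated in advance; CASCADE only decides how much of it is executed. Gaps are nonnegative, so each component contributes at most its own regret at horizon $N$. Let $F_t$ and $W_t$ be the values of $F$ and $W$ after $t$ steps of the corresponding run. Both are nondecreasing in $t$.

**Step 1: the first two components are always cheap.** The contribution of $\mathcal A_1$ is at most its expected number of zero rewards, hence at most $\sqrt N\log^2N+1$.

For $\mathcal A_2$, let $e_s=\min_{j\le\lceil\sqrt s\rceil}\Delta_j$. By (1), $P(e_s>y)\le e^{-Cy\sqrt s}$. If its step $s$ is not misleading and it plays an arm with $n_j\ge1$, comparison with the best available arm gives
$$\Delta_j\le e_s+4\sqrt{\log s/n_j}.\tag{11}$$
Its contribution is therefore at most
$$\lceil\sqrt N\rceil+1+2\sqrt N/C+8\sqrt{\log N}\,\big(\sqrt N\log^3N+1\big).$$
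This proves (a).

**Step 2: regular distributions rarely reach $\mathcal A_3$.** Regularity gives $\mathbb E\min(1/\Delta_1,\sqrt t)=O(\log t)$. By (11), either $\Delta_j\le2e_s$ or $n_j\le64\log s/\Delta_j^2$.

First plays, misleading steps and plays with $\Delta_j\le\max(2e_s,N^{-1/2})$ cost $O(\sqrt N)$ in expectation. The other plays of arm $j$ cost at most $64\log N\cdot\min(1/\Delta_j,\sqrt N)$. So $\mathcal A_2$ has regret $O(\sqrt N\log^2N)$.

Next, the following three statements hold with probability $1-O(t^{-2})$:

- no step after $\sqrt t$ is misleading;
- $e_s\le3\log t/(C\sqrt s)$ for all $s\le t$;
- $\sum_{j\le\lceil\sqrt t\rceil}\min(1/\Delta_j,\sqrt t)=O(\sqrt t\log t)$.

The last one is Chernoff's bound for independent variables in $[0,\sqrt t]$.

On this event, arms last played by step $\sqrt t$ contribute at most $\sqrt t$ to $W_t$. For any other arm, apply the alternative above at its last play $s$, using $n_j\le s$ in the first case. The square root of its number of plays is then $O(\log t\cdot\min(1/\Delta_j,\sqrt t))$. Hence $W_t=O(\sqrt t\log^2t)$.

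Step $t$ therefore goes to $\mathcal A_3$ with probability $O(t^{-2})$. This is summable, which proves (b).

**Step 3: easy distributions rarely leave $\mathcal A_1$.** We may assume $C\le1$. When $p^*=1$ we have $P(Y[b]>y)\le e^{-bCy/6}$. So, with probability $1-O(t^{-2})$, we have $M\le\sqrt t$ and $Y[\sqrt s]\le18\log t/(C\sqrt s)$ for all $s\le t$. Lemma 3 then gives $F_t=O(\sqrt t\log t)$.

The expected number of steps not given to $\mathcal A_1$ is thus bounded, and (c) follows from Theorem 1. $\square$

## 5 Conclusion

The results support the following choices for anytime problems under assumption (1).

- For a guarantee valid at every horizon and every $C\le1$, REINVEST$(t^{2/3},1)$ has failure rate at most $7N^{-1/3}/\sqrt C$.
- For the best asymptotic trade-off between large and small $C$, a large head start approaches the optimal constant $\kappa^2/4$.
- When the problem may be easy or regular, CASCADE gains the faster rates without changing that constant.

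Inequality (2) is shown to be sharp when $C_0$ is large and $C$ is small. For a single known $C$ it gives $Q(C)\ge0.43\,C^{-1/3}$, and Theorem 2(a) with $a=C^{-1/3}$ matches this order. The exact constant in that case is not determined here.
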